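# A SHARP CUBE-ROOT LAW FOR FEATURE BALANCE IN NORMALIZED LINEAR ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Normalizing embeddings is standard practice in self-supervised learning (SSL). The paper that introduced S-DIET explains its benefit using a linear encoder and a sparse coding model, where each example shows one concept through two features. When the noise on the feature amplitudes is bounded by $\nu<1$, it shows that the smaller learned weight is at least a $(1-\nu)/(1+\nu)$ fraction of the larger. We determine how far this guarantee can be improved. For independent symmetric noise, an orthogonal head and background noise level $\tau\le1$, the worst-case fraction is $\Theta((1-\nu)^{1/3}+\tau^{1/2})$. On examples attaining this order, the unnormalized loss is almost perfectly balanced. Then, we fix the number of concepts and let the background noise vanish. A broad class of smooth normalized losses, including InfoNCE with three or more concepts and enough embedding dimensions, learns the same feature weights: those of distance-weighted discrimination. For all of them, the worst-case ratio of the noisy to the clean weight is asymptotic to $(27/16)^{1/6}(1-\nu)^{1/3}$ as $\nu\to1$. Finally, in the same limit, normalized DIET with MSE loss has no positive guarantee for any $\nu>1$. Under Gaussian noise it suppresses the noisy feature exactly as much as unnormalized DIET.

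## 1 INTRODUCTION

Most SSL methods project embeddings onto the unit sphere before computing the loss, and removing this step hurts performance (Chen et al., 2020). However, theories of feature learning usually leave it out, since it destroys the linear algebra that makes the losses tractable. This leaves a basic question: *which features does a normalized loss choose to learn?*

A recent paper, *Memory-Efficient Self-Supervised Contrastive Learning with a Supervised Loss* (henceforth the S-DIET paper), studies this question for DIET, which trains an encoder to predict the index of each example (Balestriero, 2023). In its data model, every concept has a clean feature and a noisy feature. DIET weights them in inverse proportion to their noise variances, whereas normalized DIET keeps the weights within a factor that depends only on a bound $\nu<1$ on the noise. The authors expect similar behavior from other SSL methods. Three questions remain:

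- What is the best possible guarantee for normalized DIET?
- Can a different loss on normalized embeddings do better?
- Is the restriction $\nu<1$ necessary?

We study these questions for linear encoders in the same model. First, we find the worst-case ratio of the two weights up to absolute constants, for an orthogonal head and background noise level at most one. Its dependence on $1-\nu$ is a cube root, where the known bound is linear. The matching examples show that normalization can create feature suppression, and can even suppress the cleaner feature.

Second, we consider smooth losses that pull each concept to its own point on the sphere. With a fixed number of concepts and vanishing background noise, all of them minimize the mean inverse squared margin. Thus normalized DIET and InfoNCE learn the same feature weights, and no loss in this class beats the cube root.

Finally, we let the noise flip the sign of a feature. For log-concave noise and the MSE loss, the limiting weights minimize the probability of a negative margin, provided this minimizer is unique. For Gaussian noise, this removes the benefit of normalization entirely.

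## 2 RELATED WORK

**DIET.** The method was developed by Balestriero (2023), Ibrahim et al. (2024) and Gan et al. (2025). Reizinger et al. (2025) prove identifiability results for it. The closest result to ours is Theorem 5.1 of the S-DIET paper. We use its data model and its idea of rotating the two feature weights at fixed norm. That theorem uses only the positivity of the resulting weighting of views. Our bounds come from the rate at which this weighting decays.

**Feature Suppression and Normalization.** Chen et al. (2021) and Robinson et al. (2021) show that one feature can suppress another in contrastive learning, and Xue et al. (2023) analyze this for the unnormalized spectral loss. Wang et al. (2017) observe that normalization gives short embeddings large gradients. Graf et al. (2021) and Awasthi et al. (2022) show that optimal normalized embeddings of balanced classes form a simplex. For unrestricted encoders, a cosine loss leaves the embedding norms undetermined (Ahnouch & Elaachak, 2026). These geometric results do not say which input features produce the optimal embeddings. Our work determines this choice for linear encoders in the sparse coding model.

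**Margins and Depth.** Distance-weighted discrimination (DWD) chooses a classifier by minimizing a sum of inverse margins (Marron et al., 2007), or of their powers (Wang & Zou, 2018). Halfspace depth is the smallest mass of a halfspace through a given point (Tukey, 1975), and Rousseeuw & Ruts (1999) compute it for standard distributions. Both criteria are classical. To our knowledge, their appearance as limits of normalized SSL losses is new.

## 3 BACKGROUND: DIET WITH AND WITHOUT NORMALIZATION

**Setting.** There are $n$ examples, split equally among $C\ge2$ concepts. The features $u_1,v_1,\dots,u_C,v_C\in\mathbb R^d$ are orthonormal. A view of any example of concept $c$ is a fresh draw of

$$x=s_1u_c+s_2v_c+\xi,\qquad s_j=1+\epsilon_j,\qquad \xi\sim\mathcal N\Big(0,\tfrac{\phi^2}{d}(I-u_cu_c^\top-v_cv_c^\top)\Big),$$

where $\phi>0$ and $\xi$ is independent of $s=(s_1,s_2)$. We call the noise *$\nu$-bounded* if $\epsilon_1,\epsilon_2$ are independent, symmetric and at most $\nu$ in absolute value, with variances $\sigma_1^2<\sigma_2^2$. For an encoder $W\in\mathbb R^{m\times d}$, define the *feature ratio* and the *background noise level* by

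$$\rho_c(W)=\frac{\|Wv_c\|}{\|Wu_c\|},\qquad \tau=\sqrt{\frac{(C-1)\phi^2}{d}}.$$

**DIET.** The head $W_H\in\mathbb R^{n\times m}$ is a fixed isometry. Let $h_c$ be the sum of $W_H^\top e_i$ over the examples of concept $c$. We assume $h_c\neq0$. DIET minimizes $\frac12\mathbb E\|W_HWx-e_i\|^2$, where $x$ is a view of a random example $i$. The proof of Lemma B.4 in the S-DIET paper, which uses only first and second moments, gives

$$\rho_c=\frac{\sigma_1^2+\tau^2}{\sigma_2^2+\tau^2}.\tag{1}$$

**Normalized DIET.** Writing $z=Wx/\|Wx\|$, the normalized loss is

$$\mathcal L_{norm}(W)=\tfrac12\mathbb E\|W_Hz-e_i\|^2.$$

For an orthogonal head, gradient descent from zero stays among the encoders

$$W=\sum_c h_c(a_1u_c+a_2v_c)^\top\tag{2}$$

(see Appendix A.2). We call a minimizer of $\mathcal L_{norm}$ within this family a *symmetric solution*. With a common noise bound $\nu<1$, Theorem 5.1 of the S-DIET paper states that the minimizer reached in this way satisfies

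$$\frac{1-\nu}{1+\nu}\le\rho_c\le\frac{1+\nu}{1-\nu}.$$

**Limitations.** This bound comes without a matching example. It covers one loss and one initialization, and it says nothing about the Gaussian noise used in that paper's toy experiment.

## 4 UNDERSTANDING FEATURE BALANCE WITH NORMALIZED DIET

Our first result determines the worst case, with constants that do not depend on $n$, $C$ or $d$.

**Theorem 4.1.** *Suppose $W_H$ is orthogonal, $0<\nu<1$ and $\tau\le1$. Set*

$$\eta=\max\{(1-\nu)^{1/3},\ \tau^{1/2}\}.$$

- *For every $\nu$-bounded noise, every symmetric solution satisfies $\eta/5\le\rho_c\le5/\eta$.*
- *If $\eta\le1/4$, there is a $\nu$-bounded noise for which every symmetric solution has $\rho_c\le5\eta$, while unnormalized DIET has $(1-\eta^2)^2\le\rho_c\le1$.*
- *If $\eta\le1/4$, there is a $\nu$-bounded noise for which every symmetric solution has $\rho_c\ge1/(5\eta)$.*

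We give the proof in Appendix B.1. The first claim shows that normalization is more robust than previously known. Even as $\nu\to1$, it guarantees a ratio of order $\tau^{1/2}$, whereas Eq. 1 can be of order $\tau^2$. The other claims show that it does not improve the balance on every distribution. As $\eta\to0$, the unnormalized ratio can tend to one while the normalized ratio tends to zero.

**Where the Cube Root Comes From.** Informally, a view with margin $\kappa=a^\top s\gg\tau$ pulls the weights $a$ toward $s$ with force proportional to $\kappa^{-3}s$. Faint views therefore dominate. Let $\delta=1-\nu$. A faint view $s=(t,\delta)$ pulls the ratio toward $\delta/t$. By independence there are also views near $(t,2)$, and these keep the ratio above order $\sqrt t$. The two effects balance at $t=\delta^{2/3}$.

## 5 THE LIMITS OF CHANGING THE LOSS

Next, we ask whether the cube root is an artifact of the MSE loss, the orthogonal head or the initialization. From here on, $d\to\infty$ while $n,m,C,\phi$, the loss and the law of $s$ stay fixed.

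### 5.1 COLLAPSING LOSSES

Let $Z=(z_{c,i})_{c\le C,\,i\le N}$ be an array of normalized embeddings of independent views, with $N\ge2$ views of each concept. Given unit vectors $r=(r_1,\dots,r_C)$, we also write $r$ for the array with $z_{c,i}=r_c$.

**Definition 5.1.** A loss is *collapsing* if it equals a constant plus $\mathbb E\,\Phi(Z)$, where $\Phi\ge0$ is a $C^2$ function on the product of unit spheres that satisfies:

1. $\Phi(Z)\ge\lambda\sum_c\|z_{c,1}-z_{c,2}\|^2$ for some $\lambda>0$.
2. $\Phi(r)=0$ for some $r$, and every such $r$ has $r_c\ne\pm r_{c'}$ for $c\neq c'$.

**Lemma 5.2.** *The following losses on normalized embeddings are collapsing.*

- *$\mathcal L_{norm}$, for any fixed isometric head with pairwise non-parallel $h_c$.*
- *DIET with cross entropy, or batch cross entropy on uniform batches of size at least two, without label smoothing, for a fixed orthogonal head and $C\ge3$.*
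- *InfoNCE with any temperature and at least two independent negatives, for $C\ge3$ and $m\ge C-1$.*

### 5.2 ALL COLLAPSING LOSSES LEARN THE SAME FEATURES

The next theorem allows any fixed number $k$ of features per concept, with dependent amplitudes. A view is $x=U_cs+\xi$, where the $Ck$ columns of the matrices $U_c\in\mathbb R^{d\times k}$ are orthonormal and $\xi\sim\mathcal N(0,\frac{\phi^2}{d}(I-U_cU_c^\top))$ is independent of $s$. Define

$$D(a)=\mathbb E\big[(a^\top s)^{-2}\big],$$

with $D(a)=\infty$ unless $a^\top s>0$ almost surely. This is the DWD objective with exponent two.

**Theorem 5.3.** *Suppose $\mathbb E[ss^\top]$ is finite and nonsingular, and $D$ is finite somewhere. Then $D$ has a unique minimizer $a^*$ on the unit sphere. If $\mathcal L$ is collapsing and $\mathcal L(W_d)\le\inf\mathcal L+o(1/d)$, then for every $c$,*

$$\frac{U_c^\top W_d^\top W_dU_c}{\|W_dU_c\|_F^2}\longrightarrow a^*a^{*\top}.$$

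Lemma 5.2 and Theorem 5.3 are proved in Appendices B.2 and B.3. The infimum here is over all linear encoders, with no symmetry imposed. The loss decides where each concept lands on the sphere, but it has no influence on the limiting weights of the features within a concept.

**Connections with Contrastive Learning.** The S-DIET paper proves an equivalence between DIET and the spectral contrastive loss without normalization. In the sparse coding model, Theorem 5.3 gives a normalized counterpart for the feature weights. It also shows that tuning the temperature or the batch size of InfoNCE cannot change their limit.

### 5.3 THE EXACT WORST CASE

For two features, let $\rho^*=a_2^*/a_1^*$. By Theorem 5.3, this is the limiting feature ratio of every collapsing loss.

**Theorem 5.4.** *Let $\delta=1-\nu\in(0,1)$.*

- *As $\delta\to0$, the infimum of $\rho^*$ over $\nu$-bounded noise is $\big((27/16)^{1/6}+o(1)\big)\,\delta^{1/3}$.*
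- *If $\epsilon_1$ and $\epsilon_2$ are allowed to be dependent, the infimum lies between $\delta^{2/3}/3$ and $7\delta^{2/3}$.*

The proof appears in Appendix B.4. The constant is about $1.09$. A linear dependence on $1-\nu$ is thus not tight even for dependent noise.

## 6 WHEN NOISE CAN FLIP A FEATURE

Our last step is to drop the restriction $\nu<1$. When every direction gives some views a negative margin, $D$ is infinite and a different criterion takes over.

**Theorem 6.1.** *Let $\epsilon_1,\epsilon_2$ be independent with symmetric log-concave densities. Suppose $\mathbb P(a^\top s<0)$ has a unique minimizer $a^\circ$ on the unit circle, with $a_1^\circ\ne0$. If $\mathcal L_{norm}(W_d)\le\inf\mathcal L_{norm}+o(1)$, then $\rho_c(W_d)\to|a_2^\circ/a_1^\circ|$ for every $c$. In particular,*

- *if $\epsilon_j\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$, the limit is $\sigma_1^2/\sigma_2^2$;*
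- *if $\epsilon_j$ is uniform on $[-\nu_j,\nu_j]$ with $1<\nu_1<\nu_2$, the limit is $(\nu_1-1)/(\nu_2-1)$.*

See Appendix B.5 for the proof. For Gaussian noise, the limit equals that of Eq. 1, so normalization gains nothing. For uniform noise, letting $\nu_1\downarrow1$ rules out a positive guarantee under any fixed bound $\nu>1$. For example, $\nu_1=1.0001$ and $\nu_2=1.01$ give a limiting ratio of about $0.98$ without normalization and $0.01$ with it.

The theorem fixes the noise before sending $d\to\infty$, and it gives no rate. It is therefore consistent with the toy experiment in the S-DIET paper, where $d$ is fixed and sign flips are far too rare to be observed.

## 7 CONCLUSION AND FUTURE WORK

We determined the worst-case feature balance of normalized DIET in the two-feature sparse coding model. With independent bounded noise, the optimal guarantee is a cube root. In the high-dimensional limit it is shared by every collapsing loss, because all of them solve the same inverse-margin problem. Normalization therefore favors the features that remain visible in the faintest views, which need not be those with the smallest variance. Our analysis concerns linear encoders and one concept per example. Projection heads, trainable classifier heads and convergence rates for the limit theorems remain open.

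## A TECHNICAL CLARIFICATIONS

### A.1 ZERO EMBEDDINGS

For normalized losses, we consider only encoders with $Wx\ne0$ almost surely. This set is not closed, so the limit theorems are stated for near-minimizers. These always exist, and they include all global minimizers.

### A.2 THE CLASSIFIER HEAD

For a unit vector $z$, we have $\frac12\|W_Hz-e_i\|^2=1-\langle W_H^\top e_i,z\rangle$. If $z_c$ is the normalized embedding of a view of concept $c$, then

$$\mathcal L_{norm}(W)=1-\frac1n\sum_c\mathbb E\langle h_c,z_c\rangle.\tag{3}$$

The proof in the S-DIET paper takes the vectors $W_H^\top e_i$ to be nonzero and pairwise orthogonal (its Lemma B.5). For an isometry this means $m=n$, which is why Theorem 4.1 assumes an orthogonal head. In that case, its Lemma B.6 shows that every gradient descent iterate from zero maps $u_c,v_c$ to multiples of $h_c$ and annihilates the directions orthogonal to all features. Permuting the concepts preserves the loss and the initialization, so the multiples do not depend on $c$. This gives Eq. 2.

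## B PROOF OF THEOREMS

Throughout, $\delta=1-\nu$ and $\omega=\phi/\sqrt d$.

### B.1 Proof of Theorem 4.1

We first derive a fixed-point equation for the weights. By scale invariance, take $\|a\|=1$ in Eq. 2. Let $\kappa=a^\top s$, let $R^2\sim\omega^2\chi^2_{C-1}$, and define

$$w(t)=\mathbb E\big[R^2(t^2+R^2)^{-3/2}\big],\qquad t>0.$$

**Lemma B.1.** *Every symmetric solution has $a_1,a_2>0$ and*

$$a_j=\frac{\mathbb E[s_jw(\kappa)]}{\mathbb E[\kappa w(\kappa)]}.\tag{4}$$

*Moreover, $w(t)$ is decreasing, $t^3w(t)$ is increasing, and*

$$tw(t)\le\frac25,\qquad\frac{\tau^2}{(t^2+3\tau^2)^{3/2}}\le w(t)\le\frac{\tau^2}{t^3}.\tag{5}$$

*Proof.* The $h_c$ are orthogonal and have equal norms. A view of concept $c$ is mapped to $\kappa h_c+\omega\sum_{c'\ne c}\gamma_{c'}h_{c'}$, with independent standard normal $\gamma_{c'}$. By Eq. 3, $a$ maximizes $\mathbb E\psi(\kappa)$ on the unit circle, where $\psi(t)=\mathbb E[t/\sqrt{t^2+R^2}]$.

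The function $\psi$ is strictly increasing and $s_j\ge\delta>0$. Replacing a negative $a_j$ by $|a_j|$ would increase the objective, so $a_j\ge0$ and $\kappa\ge\delta$. Since $\psi'=w$, the gradient is $\mathbb E[w(\kappa)s]$, and it must be parallel to $a$. Taking its inner product with $a$ gives Eq. 4, and hence $a_j>0$.

The monotonicity claims hold for each value of $R$. The first bound in Eq. 5 follows from $\max_{q>0}q(1+q^2)^{-3/2}=2/\sqrt{27}<2/5$. The upper bound on $w$ follows from $\mathbb ER^2=\tau^2$. For the lower bound, apply Jensen's inequality to the convex function $q\mapsto(t^2+q)^{-3/2}$ under the law of $R^2$ reweighted by $R^2/\tau^2$. That law has mean $\mathbb ER^4/\tau^2=\tau^2\frac{C+1}{C-1}\le3\tau^2$. $\square$

**The guarantee.** Suppose $a_2\le\eta/5$. Condition on $y=a_1s_1\in(0,2]$, and set

$$N(y)=\mathbb E[s_2w(\kappa)\mid y],\qquad M(y)=\mathbb E[\kappa w(\kappa)\mid y].$$

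We show that $a_2M(y)<N(y)$ for every $y$, which contradicts Eq. 4. We have $y\le\kappa\le y+2a_2$, and independence gives $\mathbb E[s_2\mid y]=1$. Hence $N(y)\ge w(y+2a_2)$. Recall that $\eta\le1$.

*Case 1: $y\ge\eta^2$.* Since $t^3w(t)$ is increasing, $M(y)\le(y+2a_2)^3w(y+2a_2)/y^2$. Therefore

$$\frac{a_2M(y)}{N(y)}\le\frac{a_2(y+2a_2)^3}{y^2}.$$

Expanding the cube shows that the right side is convex in $y$. It is at most $1.4^3/5<1$ at $y=\eta^2$, and at most $2.4^3/20<1$ at $y=2$.

*Case 2: $y<\eta^2$ and $\eta^3=\delta$.* Now $s_2\ge\eta^3$ gives $y\le s_2/\eta$. Thus $a_2\kappa\le(\frac15+\frac1{25})s_2<s_2$, and the claim follows.

*Case 3: $y<\eta^2$ and $\eta^2=\tau$.* By Eq. 5, $a_2M(y)\le2\eta/25$, while

$$N(y)\ge w(1.4\eta)\ge\frac{\eta^4}{(5\eta^2)^{3/2}}>\frac{2\eta}{25}.$$

So $a_2>\eta/5$. The argument did not use the order of the variances, so $a_1>\eta/5$ as well. Since $a_j\le1$, we obtain $\eta/5\le a_2/a_1\le5/\eta$.

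**The examples.** Let $s_1$ be uniform on $\{\eta^2,2-\eta^2\}$. Independently, let $s_2$ take the values $\delta,1,2-\delta$ with probabilities $p/2,1-p,p/2$, where $p\in\{1,\frac12\}$. Since $\delta\le\eta^3$, both noises are bounded by $\nu$.

The event $s=(\eta^2,\delta)$ has probability at least $1/8$, and on it $\kappa\le\sqrt2\eta^2$. Using $\tau\le\eta^2$ in Eq. 5,

$$\mathbb E[s_1w(\kappa)]\ge\frac{\eta^2}{8}\cdot\frac{\tau^2}{(5\eta^4)^{3/2}}\ge\frac{\tau^2}{90\eta^4}.$$

If $s_2=\delta$, then $s_2\le\eta s_1$. If $s_2\ge1$, then $s_2w(\kappa)\le s_2\tau^2/(a_2s_2)^3\le\tau^2/a_2^3$. By Eq. 4,

$$\rho_c=\frac{\mathbb E[s_2w(\kappa)]}{\mathbb E[s_1w(\kappa)]}\le\eta+\frac{90\eta^4}{a_2^3}.$$

Suppose $\rho_c>5\eta$. Then $a_2=\rho_c/\sqrt{1+\rho_c^2}>4\eta/\sqrt{1+16\eta^2}\ge2\sqrt2\,\eta$. The last display now gives $\rho_c<5\eta$, a contradiction. Hence $\rho_c\le5\eta$.

For $p=1$ we have $\sigma_1=1-\eta^2<\sigma_2=\nu$, and Eq. 1 completes the second claim. For $p=\frac12$, the variance of $s_2$ is below $1/2$, while that of $s_1$ is at least $(15/16)^2$. Exchanging the names of the two features proves the third claim. $\square$

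### B.2 Proof of Lemma 5.2

Consider a loss $\sum_c\mathbb Eg_c(z_c)$ with smooth $g_c$. Suppose that $g_c(z)-g_c(r_c)\ge\lambda'\|z-r_c\|^2$ on the sphere, with $\lambda'>0$ and pairwise non-parallel unit vectors $r_c$. This loss is collapsing, with $\Phi=\frac12\sum_c\sum_{i\le2}(g_c(z_{c,i})-g_c(r_c))$.

**MSE.** By Eq. 3, this applies with $r_c=h_c/\|h_c\|$.

**Cross entropy.** After a rotation, $W_H=I$. Let $g_c(z)$ be the contribution of concept $c$, averaged over its examples and, for batch cross entropy, over the rest of the batch. This function is convex on $\mathbb R^n$. Its gradient has coordinate sum zero and is positive at the indices outside concept $c$.

Since the gradient never vanishes, a minimizer $r_c$ over the unit ball lies on the sphere, with $\nabla g_c(r_c)=-\mu r_c$ for some $\mu>0$. Convexity gives $g_c(z)-g_c(r_c)\ge\frac\mu2\|z-r_c\|^2$ for unit $z$. Hence $r_c$ is unique, and by symmetry it is constant inside concept $c$ and constant outside it. Its coordinates sum to zero and are negative outside the concept. It follows that $\langle r_c,r_{c'}\rangle=-1/(C-1)\neq\pm1$.

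**InfoNCE.** Let $S_0$ be the inner product of the anchor with the positive, and let $S_1,\dots,S_B$ be those with the negatives. The loss is $\mathbb Ef(S)$, where $f(S)=-\beta S_0+\log\sum_je^{\beta S_j}$ and $\beta>0$. The sum may include or omit $j=0$.

Let $c$ and $c_j$ be the concepts of the anchor and of the $j$-th negative. Put $S_0^*=1$. Put $S_j^*=1$ if $c_j=c$, and $S_j^*=-1/(C-1)$ otherwise. Since $f$ is convex and invariant under a common shift of its arguments,

$$f(S)=f(S^*)+\sum_{j\ge1}p_j\big[(S_j-S_0)-(S_j^*-S_0^*)\big]+\mathcal B(S,S^*).$$

Here $p_j=\partial_jf(S^*)>0$, and the Bregman remainder $\mathcal B$ is smooth and nonnegative.

The weights $p_j$ depend only on the set $\{j:c_j=c\}$, so condition on this set. Terms with $c_j=c$ have mean zero. In the other terms, $(c,c_j)$ is a uniform pair of distinct concepts. The linear part therefore has the same mean as

$$\lambda_0\Big[\frac1{2C}\sum_c\|z_{c,1}-z_{c,2}\|^2+\frac1{C(C-1)}\Big\|\sum_cz_{c,1}\Big\|^2\Big],\qquad\lambda_0=\mathbb E\sum_{j:c_j\ne c}p_j>0.$$

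Let $\Phi$ be this expression plus the average of $\mathcal B$ over the concept labels, using $N=B+2$ views per concept. The first condition is immediate. A regular simplex is a zero of $\Phi$, and one exists because $m\ge C-1$. Conversely, $\mathcal B=0$ forces $S_2-S_1=S_2^*-S_1^*$. Taking $c_1=c$ and $c_2=c'$ shows that every zero $r$ has $\langle r_c,r_{c'}\rangle=-1/(C-1)$. $\square$

### B.3 Proof of Theorem 5.3

The function $D$ is lower semicontinuous by Fatou's lemma, so a unit minimizer exists. It is also positive, convex and homogeneous of degree $-2$. If there were two unit minimizers, their rescaled midpoint would have a strictly smaller value. Thus $a^*$ is unique.

We now compute the loss to order $\omega^2$, first for a trial encoder and then for $W_d$. Extend $\Phi$ to arrays of nonzero vectors by normalizing each entry. At a zero $r$, the gradient vanishes and the Hessian is positive semidefinite.

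Let $P_c=I-r_cr_c^\top$. Let $Q_{c,i}(y)$ be the Hessian form at $r$, evaluated on the array with $P_cy$ in position $(c,i)$ and zeros elsewhere. The first condition of Definition 5.1 gives $Q_{c,1}(y)\ge2\lambda\|P_cy\|^2$. Hence for any scales $t_1,\dots,t_C>0$,

$$K_c(r,t):=\frac12\sum_i\sum_{c'\ne c}\frac{t_{c'}^2}{t_c^2}\,Q_{c,i}(r_{c'})>0.$$

**Step 1: A trial encoder.** Take $W=\sum_ct_cr_c(U_ca^*)^\top$. A view of concept $c$ is mapped to $t_c\kappa r_c+\omega\zeta$, where $\kappa=a^{*\top}s>0$ and $\zeta=\sum_{c'\ne c}t_{c'}\gamma_{c'}r_{c'}$. Its normalization $z$ satisfies

$$\frac{z-r_c}{\omega}\to\frac{P_c\zeta}{t_c\kappa},\qquad\frac{\|z-r_c\|}{\omega}\le\frac{2\|\zeta\|}{t_c\kappa}.$$

The bound is square integrable because $D(a^*)<\infty$. Also $\Phi(Z)=O(\|Z-r\|^2)$, so dominated convergence applies to $\Phi(Z)/\omega^2$. The limits in different positions are independent and centered, so the off-diagonal Hessian blocks contribute nothing. We obtain

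$$\omega^{-2}\,\mathbb E\Phi(Z)\to\sum_cK_c(r,t)D(a^*).\tag{6}$$

In particular, the near-minimizers $W_d$ have $\mathbb E\Phi(Z)=O(\omega^2)$.

**Step 2: Limits of near-minimizers.** Rescale $W=W_d$ so that $\|W\|_F=1$. Put $A_c=WU_c$ and $\Sigma_c=WW^\top-A_cA_c^\top$. The embedding of a view of concept $c$ has the law of

$$y=A_cs+\omega\Sigma_c^{1/2}\gamma,\qquad\gamma\sim\mathcal N(0,I_m).$$

We have $\mathbb E\|z_{c,1}-z_{c,2}\|^2=O(\omega^2)$. Fixing a suitable value $\hat r_c$ of $z_{c,2}$ gives a unit vector with

$$\mathbb E\|z_{c,i}-\hat r_c\|^2=O(\omega^2).\tag{7}$$

From any subsequence, extract a further one along which $\hat r_c\to r_c$, $A_c\to\bar A_c$, $\Sigma_c\to\bar\Sigma_c$ and $WW^\top\to G$. Then $Z\to r$ in probability, so $\Phi(r)=0$ and the $r_c$ are pairwise non-parallel.

Let $\hat P_c=I-\hat r_c\hat r_c^\top$ and $z=y/\|y\|$. Since $\|\hat P_cy\|\le\|y\|\,\|z-\hat r_c\|$, Cauchy–Schwarz gives $\mathbb E\|\hat P_cy\|=O(\omega)(\|A_c\|+\omega)$. By the symmetry of $\gamma$ and the triangle inequality,

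$$\mathbb E\|\hat P_cy\|\ge\max\big\{\mathbb E\|\hat P_cA_cs\|,\ \omega\,\mathbb E\|\hat P_c\Sigma_c^{1/2}\gamma\|\big\}.$$

The maps $M\mapsto\mathbb E\|Ms\|$ and $M\mapsto\mathbb E\|M\gamma\|$ are norms on matrix spaces of fixed dimension. Therefore

$$\|\hat P_cA_c\|=O(\omega),\qquad\|\hat P_c\Sigma_c^{1/2}\|=O(\|A_c\|+\omega).\tag{8}$$

The first bound shows that $\bar A_c=t_cr_ca_c^\top$ for some unit $a_c$ and $t_c\ge0$. Since the features are orthonormal,

$$\bar\Sigma_c\succeq\sum_{c'\ne c}t_{c'}^2r_{c'}r_{c'}^\top.\tag{9}$$

Suppose $t_c=0$. Then $G=\bar\Sigma_c$ has trace one, and $P_cG=0$ by Eq. 8. So $G=r_cr_c^\top$. For $c'\ne c$, Eq. 9 now forces $t_{c'}=0$, and the same reasoning gives $G=r_{c'}r_{c'}^\top$. This is a contradiction. Hence all $t_c>0$, and $P_c\bar\Sigma_c\ne0$ by Eq. 9.

**Step 3: The fluctuations.** By Eq. 8, we may assume that $\hat P_cA_c/\omega$ converges to a matrix $E_c$. In each position of the array, use the same draw $(s,\gamma)$ for all $d$, and write $\kappa=a_c^\top s$. Then

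$$y\to t_c\kappa r_c,\qquad\hat P_cy/\omega\to V:=E_cs+P_c\bar\Sigma_c^{1/2}\gamma,$$

and $V\ne0$ almost surely.

If $\kappa<0$, then $\|z-\hat r_c\|\to2$. If $\kappa=0$, then $\|z-\hat r_c\|/\omega\ge\|\hat P_cy\|/(\omega\|y\|)\to\infty$. By Eq. 7 and Fatou's lemma, $\kappa>0$ almost surely. Eventually $\langle z,\hat r_c\rangle>0$, and then $1-\langle z,\hat r_c\rangle\le\|\hat P_cz\|^2$. It follows that $(Z-\hat r)/\omega$ converges almost surely to the array $\Delta$ with entries $V/(t_c\kappa)$.

**Step 4: A matching lower bound.** Since $\Phi$ is nonnegative and $C^2$, we have $\|\nabla\Phi\|^2=O(\Phi)$ on the product of spheres (Glaeser, 1963). Indeed, a gradient step with a small fixed step size lowers $\Phi$ by a constant times $\|\nabla\Phi\|^2$, and it cannot make $\Phi$ negative.

Expanding around $Z$ then gives $\Phi(\hat r)=O(\Phi(Z)+\|Z-\hat r\|^2)$. For $Z$ far from $\hat r$, this bound holds because $\Phi$ is bounded. Taking expectations, $\Phi(\hat r)=O(\omega^2)$, and hence $\nabla\Phi(\hat r)=O(\omega)$.

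Along a further subsequence, Taylor's theorem at $\hat r$ therefore gives

$$\omega^{-2}\Phi(\hat r+\omega X)\to q(X):=q_0+\langle g,X\rangle+\tfrac12\nabla^2\Phi(r)[X,X]$$

for some $q_0$ and $g$, uniformly for bounded $X$. The quadratic $q$ is nonnegative, and $\omega^{-2}\Phi(Z)\to q(\Delta)$ almost surely.

Given all the amplitudes $s$, the entries of $\Delta$ are independent Gaussians with covariances $P_c\bar\Sigma_cP_c/(t_c\kappa_{c,i})^2$. The conditional mean of $q(\Delta)$ is $q(\mathbb E[\Delta\mid s])\ge0$ plus the variance terms. By Eq. 9,

$$\mathbb E[q(\Delta)\mid s]\ge\frac12\sum_{c,i}\kappa_{c,i}^{-2}\sum_{c'\ne c}\frac{t_{c'}^2}{t_c^2}Q_{c,i}(r_{c'}).$$

Fatou's lemma yields $\liminf\omega^{-2}\,\mathbb E\Phi(Z)\ge\sum_cK_c(r,t)D(a_c)$. On the other hand, $W_d$ is within $o(\omega^2)$ of optimal. Comparing it with the trial encoder for the same $r$ and $t$, Eq. 6 gives

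$$\sum_cK_c(r,t)\big(D(a_c)-D(a^*)\big)\le0.$$

All $K_c$ are positive, so $a_c=a^*$ for every $c$. Every subsequence thus has a further subsequence with the claimed limit. $\square$

### B.4 Proof of Theorem 5.4

Theorem 5.3 applies in both cases. Indeed, $s\in[\delta,2]^2$, and $s_1,s_2$ are not proportional because they have equal means and different variances.

As in Lemma B.1, $a^*$ is positive and satisfies Eq. 4 with $w(t)=t^{-3}$. Conversely, any positive unit solution of that equation satisfies the optimality condition for the convex function $D$ on the unit disc, so it equals $a^*$. Hence $\rho^*$ is the only positive zero of

$$F(\rho)=\mathbb E f_\rho(s_1,s_2),\qquad f_\rho(y,x)=\frac{x-\rho y}{(y+\rho x)^3}.$$

Since $F(0)>0$ and $F(\rho)<0$ for large $\rho$, the function $F$ is positive below $\rho^*$ and negative above it.

**Independent noise, lower bound.** Fix $\lambda>0$ with $16\lambda^6<27$, and set $\rho=\lambda\delta^{1/3}$. The law of $s_2$ is a mixture of uniform laws on pairs $\{x,2-x\}$ with $x\in[\delta,1]$. To prove $F(\rho)>0$ for small $\delta$, it suffices to show

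$$f_\rho(y,x)+f_\rho(y,2-x)>0\qquad\text{for all }y\in(0,2],\ x\in[\delta,1].$$

The second term is positive once $\rho<1/2$, so we may assume $x<\rho y$. Then

$$f_\rho(y,2-x)\ge\frac{2-4\rho}{(y+2\rho)^3},\qquad-f_\rho(y,x)\le\frac{\rho y-\delta}{y^3}\le\min\Big\{\frac{\rho}{y^2},\frac{4\lambda^3}{27\delta}\Big\}.$$

The last bound comes from maximizing over $y$, with the maximum at $y=3\delta/(2\rho)$.

If $y\le\rho^{3/2}$, the positive term is at least $(1-o(1))/(4\lambda^3\delta)$, uniformly in $y$. This exceeds $4\lambda^3/(27\delta)$. If $\rho^{3/2}\le y\le2$, convexity in $y$ gives $\rho(y+2\rho)^3/y^2\le27\rho<2-4\rho$, so the positive term exceeds $\rho/y^2$. Thus $\rho^*>\lambda\delta^{1/3}$.

**Independent noise, upper bound.** Now let $16\lambda^6>27$, $\rho=\lambda\delta^{1/3}$ and $y=3\delta/(2\rho)$. Take independent $s_1,s_2$, uniform on $\{y,2-y\}$ and $\{\delta,2-\delta\}$ respectively. For small $\delta$ we have $\delta<y<1$, so this noise is $\nu$-bounded. The two atoms with $s_1=2-y$ contribute $O(1)$. Since $\rho\delta=o(y)$ and $y=o(\rho)$,

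$$4\delta F(\rho)\to-\frac{4\lambda^3}{27}+\frac1{4\lambda^3}<0.$$

Hence $\rho^*<\lambda\delta^{1/3}$ for small $\delta$.

**Dependent noise.** Let $\kappa=a^{*\top}s$ and $X=\mathbb E[s_2\kappa^{-3}]$, so that $a_2^*=X/D(a^*)$. Since $\kappa\le3$ and $\mathbb Es_2=1$, we have $X\ge1/27$. By Jensen's inequality, $X\ge\delta D(a^*)^{3/2}$. Thus $X=X^{1/3}X^{2/3}\ge\delta^{2/3}D(a^*)/3$, and $\rho^*\ge a_2^*\ge\delta^{2/3}/3$.

For the example, put $t=\delta^{1/3}$, and let $s$ equal $(t,t^3)$ or $(2-t,2-t^3)$ with equal probability. The first atom has $\kappa\le\sqrt2t$, and the second has $\kappa\ge1$. Therefore

$$\rho^*=\frac{\mathbb E[s_2\kappa^{-3}]}{\mathbb E[s_1\kappa^{-3}]}\le t^2+\frac{2(\sqrt2t)^3}{t}\le7t^2.\qquad\square$$

### B.5 Proof of Theorem 6.1

The idea is to write a cosine as the average output of a random linear classifier.

**Lemma B.2.** *For every unit $r\in\mathbb R^m$ there is a random vector $T$ such that, for every $y\ne0$, we have $\langle T,y\rangle\neq0$ almost surely and $\mathbb E\operatorname{sign}\langle T,y\rangle=\langle r,y\rangle/\|y\|$.*

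*Proof.* Let $P=I-rr^\top$ and $T=r+P\gamma/\chi_2$, where $\gamma$ is standard Gaussian and $\chi_2$ is an independent chi variable with two degrees of freedom. Then $\langle T,y\rangle$ has the law of $\langle r,y\rangle+\|Py\|\gamma_1/\chi_2$. The case $Py=0$ is immediate. By Archimedes' theorem, $\gamma_1/\sqrt{\gamma_1^2+\chi_2^2}$ is uniform on $[-1,1]$. Hence $\mathbb E\operatorname{sign}(t+\gamma_1/\chi_2)=t/\sqrt{1+t^2}$. Take $t=\langle r,y\rangle/\|Py\|$. $\square$

**Extra noise does not help a classifier.** For $\alpha\in\mathbb R^2$ and $\varsigma\ge0$, not both zero, let

$$p(\alpha,\varsigma)=\mathbb P(\alpha^\top s+\varsigma\gamma_1<0),\qquad p^\circ=p(a^\circ,0).$$

The function $p$ is scale invariant, and it is continuous because $(s,\gamma_1)$ has a density. Also $p^\circ\le\mathbb P(\epsilon_1<-1)<1/2$.

Put $\mu=\alpha_1+\alpha_2$. If $\mu\le0$, then $p\ge1/2$ by symmetry. If $\mu>0$, then

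$$1-2p(\alpha,\varsigma)=\mathbb E\,H(\varsigma\gamma_1),\qquad H(t)=\mathbb P(|\alpha^\top\epsilon+t|\le\mu).$$

The density of $\alpha^\top\epsilon$ is symmetric and log-concave, so $H$ is largest at zero. Also $H(0)>0$ and $H$ vanishes at infinity. Thus $p(\alpha,\varsigma)>p(\alpha,0)$ whenever $\varsigma>0$. We conclude that $(a^\circ,0)$ is the unique unit minimizer of $p$.

**Near-minimizers.** Fix $c$, and apply Lemma B.2 to $r_c=h_c/\|h_c\|$. Given $T$, the variable $\langle T,Wx\rangle$ has the law of $\alpha_T^\top s+\varsigma_T\gamma_1$, where $\alpha_T=(\langle T,Wu_c\rangle,\langle T,Wv_c\rangle)$ and $\varsigma_T\ge0$. Since $W\neq0$, the pair $(\alpha_T,\varsigma_T)$ is nonzero almost surely. Therefore

$$\mathbb E\langle r_c,z_c\rangle=1-2\,\mathbb E\,p(\alpha_T,\varsigma_T)\le1-2p^\circ.$$

By dominated convergence, the encoder $\sum_cr_c(a_1^\circ u_c+a_2^\circ v_c)^\top$ attains this bound for all $c$ as $\omega\to0$. By Eq. 3, $W_d$ must also attain it for every $c$ in the limit. By compactness and uniqueness, the direction of $(\alpha_T,\varsigma_T)$ tends to $(a^\circ,0)$ in probability. With $\rho=a_2^\circ/a_1^\circ$, this gives

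$$\frac{\langle T,W_dv_c-\rho W_du_c\rangle}{\langle T,W_du_c\rangle}\to0\quad\text{in probability}.$$

Scale the pair $(W_dv_c-\rho W_du_c,\ W_du_c)$ to unit length, and let $(q,q')$ be any limit point. Then $\langle T,q\rangle=0$ almost surely, so $q=0$ by Lemma B.2. Hence $\rho_c(W_d)\to|\rho|$.

**Gaussian noise.** Minimizing $\mathbb P(a^\top s<0)$ is the same as maximizing $(a_1+a_2)/\sqrt{a_1^2\sigma_1^2+a_2^2\sigma_2^2}$. By Cauchy–Schwarz, the unique optimal direction is $(\sigma_1^{-2},\sigma_2^{-2})$.

**Uniform noise.** Let $\ell_j=\nu_j-1>0$. Then $s$ is uniform on the rectangle $\mathcal R=\prod_j[-\ell_j,2+\ell_j]$, which contains the box $\mathcal Q=\prod_j[-\ell_j,\ell_j]$. Every halfplane $\{a^\top s<0\}$ contains half the area of $\mathcal Q$.

For $a=(1/\ell_1,1/\ell_2)$, the halfplane misses $\mathcal R\setminus\mathcal Q$, because there one of the ratios $s_j/\ell_j$ exceeds $1$ and the other is at least $-1$. So this direction is optimal, and every optimal $a$ has $a^\top s\ge0$ on the closure of $\mathcal R\setminus\mathcal Q$. That closure contains $\pm(\ell_1,-\ell_2)$ and $(\ell_1,\ell_2)$, which forces $a_1\ell_1=a_2\ell_2>0$. The optimal direction is therefore unique, with $a_2/a_1=\ell_1/\ell_2$. $\square$
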